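# Separation-free learning of matrix normal mixtures and its computational limits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of fitting a mixture of $K$ matrix normal distributions on $r\times p$ matrices, $r\le p$, when every cluster has its own unknown mean, row covariance, and column covariance. With no separation, no lower bound on the weights, and no initial value, the mixture density can be estimated to total variation error $\varepsilon$ in time $(pK/\varepsilon)^{\xi}\log\kappa$. Here $\kappa$ bounds the eigenvalues of the covariance factors and their reciprocals. The exponent is $\xi=\{2r(K/\varepsilon)^{1/r}\}^{O(1)}$ for every $r$, and $\xi=O\{\log(K/\varepsilon)\}$ when $r\ge C\log(K/\varepsilon)$.

The main tool is an estimator for a matrix normal distribution that generates only a fraction $\alpha$ of the data, the rest coming from an arbitrary distribution. It returns a list containing an approximation, with list size and Kullback-Leibler error bounded independently of $p$. It runs in polynomial time when $r\ge C_\gamma\alpha^{-\gamma}$, for any fixed $\gamma>0$.

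We also prove statistical query lower bounds for large $p$. They match the exponent of the list estimator up to a constant factor when $r\ge C\log(1/\alpha)$, and up to a constant power otherwise. For fixed $\varepsilon$ and $r=O(\log K)$, they match that of the density estimator up to a constant power.

**Keywords:** clustering; density estimation; list-decodable estimation; matrix normal distribution; mixture model; statistical query lower bound

## 1 | INTRODUCTION

Many recording devices return one matrix per trial, with rows indexing channels and columns indexing times or frequencies. A standard model for clustering such data is the mixture of matrix normal distributions (Viroli, 2011), in which each cluster has its own mean and its own separable covariance. Gao *et al.* (2021) added penalties to this model, applied it to local field potentials, and proved consistency of the global maximizer of the penalized likelihood. They argued that keeping the matrix form avoids the computational difficulties of vectorization. Their theory, however, does not say whether a good fit can be computed, and it requires the covariances of different clusters to be comparable.

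For vectors, the computational difficulty is real. Statistical query algorithms need resources $d^{\Omega(K)}$ to learn a mixture of $K$ Gaussians in dimension $d$ (Diakonikolas *et al.*, 2017). The hard examples, called parallel pancakes, have clusters that are thin in one hidden direction. General algorithms have an exponent that is at least linear in $K$ (Bakshi *et al.*, 2022), or polynomial in the inverse of the smallest weight (Ivkov and Kothari, 2022; Chen and Kalavasis, 2026). A vector is a matrix with one row, so the matrix normal model contains these examples. The question of this paper is how much each additional row helps.

Existing ways around the barrier restrict the parameters. They cover spherical clusters (Hopkins and Li, 2018; Kothari *et al.*, 2018; Liu and Li, 2022), separated clusters with zero means or a common covariance (Buhai and Steurer, 2023; Anderson *et al.*, 2024), and well-conditioned clusters (Chen and Kalavasis, 2026). The estimator of Diakonikolas *et al.* (2023) is fast and general, but its error criterion does not control thin directions. For matrices and tensors, analyses of EM assume a good initial value and well-conditioned factors (Cai *et al.*, 2021; Mai *et al.*, 2022), while Lyu and Xia (2022) exploit low-rank means. Guarantees free of condition numbers are available for a single matrix normal distribution (Franks *et al.*, 2026; He and Cheng, 2026). Batches of independent observations are known to ease regression with a majority of outliers (Das *et al.*, 2023; Diakonikolas *et al.*, 2025). The rows of a matrix resemble a batch, but their means differ and their correlation is unknown and specific to the cluster.

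In this paper, we treat the model with cluster-specific parameters for every shape $r\times p$. At fixed accuracy, $r$ rows reduce the exponent for density estimation to a power of $2rK^{1/r}$. A logarithmic number of rows reduces it to $O(\log K)$. Once $r$ is a sufficiently large multiple of any fixed positive power of $K$, every cluster with weight of order $1/K$ can be approximated in polynomial time, and well-separated clusters can be counted and recovered. Lower bounds show that this dependence on $r$ is needed, in the sense made precise in Section 3.

The underlying fact is that a separable covariance cannot be thin in one direction alone. A thin column direction is repeated in all $r$ rows. The difficulty is to use this repetition without knowing the labels, the row covariance, or the scale of any cluster.

Section 2 describes the model and the procedure, Section 3 states the results, and Section 4 discusses their limitations. All proofs are given in the Appendices.

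## 2 | METHOD

### 2.1 | Matrix normal distribution

We write $Y\sim MN_{r,p}(M,U,V)$ if $Y=M+U^{1/2}ZV^{1/2}$, where $Z$ has independent standard normal entries. After transposing if necessary, we assume $r\le p$, and we assume $p\ge2$. For a known $\kappa\ge 3$, let $\mathcal M_\kappa$ be the set of these distributions for which the eigenvalues of $U$ and $V$ lie in $[1/\kappa,\kappa]$. The mean is unrestricted.

For distributions with densities $f_P$ and $f_Q$, we use the Bhattacharyya distance and the symmetrized Kullback-Leibler divergence,

$$B(P,Q)=-\log\int\sqrt{f_Pf_Q},\qquad J(P,Q)=KL(P\|Q)+KL(Q\|P).$$

By Jensen's inequality, $B\le J$. A positive definite matrix $H$ is *within a factor* $\Lambda$ of $\Sigma$ if $\Lambda^{-1}\Sigma\preceq H\preceq\Lambda\Sigma$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $C,C_0,C_1,\dots$ are absolute constants. The value of $C$ may change between occurrences.

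### 2.2 | Matrix normal mixture model

The observations are i.i.d. from

$$\sum_{k=1}^K\pi_kP_k,\qquad P_k=MN_{r,p}(M_k,U_k,V_k)\in\mathcal M_\kappa.\tag{1}$$

To study one cluster of weight at least $\alpha$, we regard the others as contamination. This gives the larger model

$$\alpha P+(1-\alpha)R,\qquad P=MN_{r,p}(M,U,V)\in\mathcal M_\kappa,\quad 0<\alpha\le 1/2,\tag{2}$$

where $R$ is arbitrary. Since $P$ is not identifiable in (2), the aim is a list that contains an approximation to it (Charikar *et al.*, 2017).

We count operations on real numbers. Spectral decompositions and convex programs are treated as exactly solvable at a cost polynomial in their size. A procedure *has exponent* $\xi$ if it uses at most $(p/\alpha)^\xi$ observations and $(p/\alpha)^\xi\log\kappa$ operations. In particular, its sample size does not depend on $\kappa$.

### 2.3 | Estimation procedure

We remove the mean by forming differences $D=(Y-Y')/\sqrt2$ of independent observations. The procedure has five steps, whose details are given in the Appendices.

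**I. (Row weights)** Draw a few differences and guess that all of them come from $P$. Compute a matrix $S\succeq0$ for which $D^TSD$ behaves like an average over order $r$ independent rows.

**II. (Column covariance)** Estimate $\Sigma+\lambda I$, where $\Sigma=\mathrm{tr}(SU)V$, while halving $\lambda$ repeatedly. At each stage, the previous estimate serves as a preconditioner for a semidefinite program on pairs of observations. A pruning step keeps the number of candidates bounded.

**III. (Row covariance and mean)** Apply the same program to estimate the row covariance and then the mean.

**IV. (Repetition)** Repeat I to III until the guesses have succeeded at least once with high probability, and collect the outputs in a list $\mathcal L$.

**V. (Fitting)** For density estimation, maximize the likelihood over a convex class built from $\mathcal L$. For clustering, keep one member of $\mathcal L$ per cluster and assign observations by likelihood.

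## 3 | THEORY

We first give the guarantee under model (2). Its proof is in Appendices A and B.

**Theorem 1.** *Under model (2), each of the following holds with probability at least $1-\alpha/100$.*

*(a) Let $t\ge1$ be an integer and $\Delta^2=t\alpha^{-4/t}$. If $r\ge C_0\Delta^2$, a procedure with exponent $Ct$ returns at most $5/\alpha$ matrix normal distributions, one of which, $Q$, satisfies $J(P,Q)\le C\Delta^2$.*

*(b) Let $r\ge1$ be arbitrary and $\Gamma=2r\alpha^{-1/r}$. A procedure with exponent $\Gamma^C$ returns at most $\alpha^{-Cr}$ matrix normal distributions, one of which, $Q$, satisfies $J(P,Q)\le\Gamma^C$.*

Here, part (a) has the form of the trade-off known for means with a known covariance (Diakonikolas *et al.*, 2018; Kothari *et al.*, 2018), although both covariance factors are unknown. At $r=1$, part (b) has the form of the theorem of Ivkov and Kothari (2022). Its new content is the replacement of $\alpha$ by $\alpha^{1/r}$.

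Next, we consider arbitrary mixtures. Theorems 2 and 3 are proved in Appendix C.

**Theorem 2.** *Under model (1), given $K$ and $\varepsilon\in(0,1/2]$, one can compute a density within total variation distance $\varepsilon$ of the mixture, with probability at least $0.98$. The procedure uses $(pK/\varepsilon)^\xi$ observations and $(pK/\varepsilon)^\xi\log\kappa$ operations, where*

$$\xi=\{2r(K/\varepsilon)^{1/r}\}^C\ \text{ for every } r,\qquad \xi=C\log(K/\varepsilon)\ \text{ if } r\ge C\log(K/\varepsilon).$$

The estimate is a mixture of matrix normal densities multiplied by nonnegative polynomials. For comparison, when the weights are at least $1/\mathrm{poly}(K)$ and $\varepsilon$ is fixed, the exponent of Chen and Kalavasis (2026) is $\mathrm{poly}(K)$ in general and $O(\log^2K)$ for well-conditioned clusters.

**Theorem 3.** *Under model (1), suppose that $\pi_k\ge\alpha$ for all $k$, where $\alpha\le1/2$ is known, and that $B(P_k,P_l)\ge B_0$ for $k\neq l$. Let $t\ge1$ be an integer with*

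$$\min(r,B_0)\ge C_1t\alpha^{-4/t}.$$

*With probability at least $0.98$, a procedure with exponent $Ct$, which is not given $K$, returns exactly $K$ matrix normal distributions. After relabeling, they satisfy $J(P_k,Q_k)\le Ct\alpha^{-4/t}$, and assignment to the largest density $f_{Q_l}$ misclassifies a new observation from any $P_k$ with probability at most $e^{-B_0/10}$.*

If $B_0$ is the smallest pairwise distance, every classifier has error at least $e^{-2B_0}/4$ on some cluster. The choice $t=\lceil\log(1/\alpha)\rceil$ requires only $\min(r,B_0)\ge C\log(1/\alpha)$.

Finally, we give a lower bound, which is proved in Appendix D. A statistical query algorithm sees the distribution only through expectations of functions with values in $[-1,1]$. It may choose the functions adaptively, and each answer is accurate up to a stated tolerance.

**Theorem 4.** *Fix positive integers $r,m,K$ with $K\ge\binom{r+m}{m}$, and fix $B_0>0$ and $\rho\in(0,1)$. There is a $\kappa$ such that, for all sufficiently large $p$, some family of mixtures (1), with at most $K$ clusters at pairwise Bhattacharyya distance at least $B_0$, has the following property.*

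*Suppose that an algorithm makes at most $e^{\sqrt p/10}$ queries of tolerance $p^{-m/8}$ and returns at most $e^{\sqrt p/10}$ densities. Then, for some mixture density $f$ in the family and some valid answers, with probability at least $1/2$ no returned density $\hat f$ satisfies $\int(f\hat f)^{1/2}\ge\rho$.*

*If $m\le r$ and $K\ge(110r/m)^{4m}$, the mixtures can be chosen with $K$ clusters, all of weight at least $1/(3K)$.*

A sample average needs about $p^{m/4}$ observations to reach this tolerance. Each of Theorems 1 to 3 produces a list of the kind excluded here, with size and $\rho$ independent of $p$. For Theorem 1, take $P$ to be the heaviest cluster. With $\alpha=1/(3K)$, fixed $\varepsilon$, and large $K$, the exponents compare as follows.

| Number of rows | Task | Achieved exponent | Query lower bound |
|---|---|---|---|
| $r\le C\log K$ | List or density estimation | $(rK^{1/r})^{O(1)}$ | $\Omega(rK^{1/r})$ |
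| $r\ge C\log K$ | List estimation, or clustering with $B_0\ge r$ | $O(t_*)$ | $\Omega(t_*)$ |
| $r\ge C\log K$ | Density estimation | $O(\log K)$ | $\Omega(t_*)$ |

Here $t_*=\lceil\log K/\log x\rceil$ and $x=r/\log K$. The second row follows by taking $t=\lceil16\log(3K)/\log x\rceil$ and $m=\lfloor\log K/(8\log x)\rfloor$. If this $m$ is zero, then $t_*\le8$ and the achieved exponent is already constant. The lower bound in the first row uses $\binom{r+m}{m}\le\{e(r+m)/j\}^j$ for $j\in\{r,m\}$.

## 4 | CONCLUDING REMARKS

We have shown that separability reduces the computational cost of a Gaussian mixture, even when the clusters have unrelated and badly conditioned covariances. The gain is governed by the shorter side of the matrix.

Several limitations remain. The constants are large, so the procedures are not practical replacements for EM, and we do not analyze rounding errors. The lower bound concerns statistical query algorithms with $p$ large relative to $r$ and $K$. For small $r$, the upper and lower exponents differ by a power. For $r\gg\log K$, we do not know whether density estimation can attain the exponent $t_*$; polynomial time was obtained only recently for Gaussian location mixtures (Do and Dao, 2026). It would also be useful to know how far sparse or low-rank means reduce the sample size.

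## APPENDIX A | TOOLS

### A.1 | A program on pairs

For polynomials $f,g$ in a Euclidean variable $v$, write $f\sqsubseteq g$ if $g-f$ agrees on the unit sphere with a sum of squares. When the degree is capped at $d$, this is a semidefinite constraint of size $(\dim v+1)^{O(d)}$. Every certificate below has degree at most a constant multiple of the degree of the polynomial being bounded.

We use two elementary facts. First, if $0\sqsubseteq f\sqsubseteq g$, then $f^t\sqsubseteq g^t$, by factoring $g^t-f^t$. Second, monomials satisfy $\pm v^\mu v^\nu\sqsubseteq(v^{2\mu}+v^{2\nu})/2\sqsubseteq1$. Hence $f\sqsubseteq\|f\|_1$, the sum of the absolute values of its coefficients.

**Lemma 1.** *Let $\psi_{ij}$, $i,j\le N$, be known sums of squares. Suppose that an unknown set $\mathcal I$ of size $n=aN$ satisfies $n^{-2}\sum_{i,j\in\mathcal I}\psi_{ij}\sqsubseteq\beta$. Let $W$ maximize $\sum_{ij}W_{ij}$ subject to*

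$$0\le W_{ij}\le\frac1n,\qquad d_i:=\sum_jW_{ij}\le1,\qquad \frac1n\sum_{i,j}W_{ij}\psi_{ij}\sqsubseteq\frac{4\beta}a.$$

*Then at least $aN/4$ rows $i$ are good in the following sense. Put $\omega_j=W_{ij}/d_i$. Whenever a unit vector $v$ and numbers $g_j,h_l\ge0$ satisfy $g_j^2\le\psi_{lj}(v)+h_l$ for all $l\in\mathcal I$ and $j\le N$, we have*

$$\sum_j\omega_jg_j\le\frac8a\Big(\beta+\frac1n\sum_{l\in\mathcal I}h_l\Big)^{1/2}.$$

*Proof.* Multiply the rows outside $\mathcal I$ by $1-a/4$, and replace each row in $\mathcal I$ by the uniform distribution on $\mathcal I$. The result is feasible. Optimality of $W$ therefore gives $\sum_{i\in\mathcal I}(1-d_i)\le aN/4=n/4$. At most $n/2$ rows in $\mathcal I$ have $d_i<1/2$.

Let $\bar W_j=n^{-1}\sum_{l\in\mathcal I}W_{lj}$. For $i\in\mathcal I$, let $\chi_i=\sum_jW_{ij}^2/\bar W_j$, with $0/0=0$. Since $W_{ij}\le1/n$, the average of $\chi_i$ over $\mathcal I$ is at most $N/n=1/a$. At most $n/4$ of these rows have $\chi_i>4/a$. For each remaining row, the Cauchy-Schwarz inequality gives

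$$\Big(\sum_j\omega_jg_j\Big)^2\le4\chi_i\sum_j\bar W_jg_j^2\le\frac{16}a\Big(\frac{4\beta}a+\frac1n\sum_{l\in\mathcal I}h_l\Big).\qquad\square$$

### A.2 | Pruning

The next lemma is a version of the list reduction of Diakonikolas *et al.* (2018). Suppose that some pairs in a finite list are declared *far*, and that each far pair $H,H'$ has index sets with $A_{HH'}\cup A_{H'H}=\{1,\dots,N\}$. Call $H$ *supported* if some $w\in[0,1]^N$ satisfies

$$\sum_iw_i\ge aN,\qquad\sum_{i\in A_{HH'}}w_i\le a^2N/6\quad\text{for all } H' \text{ far from } H.$$

This is a linear program. *Pruning* keeps a maximal pairwise far family of supported elements.

**Lemma 2.** *Pruning keeps at most $2/a$ elements. Every supported element is kept or is not far from a kept element.*

*Proof.* The second claim is maximality. For the first, suppose that $k=\lfloor2/a\rfloor+1$ elements are kept, with weights $w^1,\dots,w^k$. Each pair satisfies $\sum_i\min(w_i^l,w_i^{l'})\le a^2N/3$. Summing the inequality

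$$\sum_lw^l_i-\sum_{l<l'}\min(w^l_i,w^{l'}_i)\le\max_l w_i^l\le1$$

over $i$ gives $ka-k(k-1)a^2/6\le1$. This contradicts $ka>2$ and $k(k-1)\le6/a^2$. $\square$

### A.3 | The sample

Set $q=1$ in case (a) of Theorem 1. In case (b), set $q=640$ and $t=\lceil\log(1/\alpha)\rceil$, so that $r,t\le\Gamma$. In both cases let $\Delta^2=t\alpha^{-4/t}$, and note that $\Delta^2\ge\max\{t,\log(1/\alpha)\}$. In Appendices A and B, $\xi$ denotes a quantity that is $O(t)$ in case (a) and $\Gamma^{O(1)}$ in case (b). It may increase between occurrences.

Draw $N$ blocks of $2q$ observations, and form the $q$ differences $D_{i1},\dots,D_{iq}$ of disjoint pairs in block $i$. A block is *clean* if all its observations come from $P$. Put $a=1/\lceil2\alpha^{-2q}\rceil$, take $N$ to be a multiple of $1/a$, and let $\mathcal I$ index the first $aN$ clean blocks. For $i\in\mathcal I$, let $z_i$ collect the standard normal variables that generate block $i$.

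By Chebyshev's inequality and the Vapnik-Chervonenkis inequality (Devroye and Lugosi, 2001), $N=(p/\alpha)^\xi$ suffices for the following event $\mathcal E$ to have probability at least $1/2$:

1. There are at least $aN$ clean blocks.
2. Every monomial in $z_i$ of degree at most $\xi$ has average over $\mathcal I$ within $p^{-\xi}$ of its expectation.
3. Every set defined by one quadratic inequality in $z_i$ has frequency over $\mathcal I$ within $a/24$ of its probability.

In case (a), this uses $t\le p$ to bound Gaussian moments of order $O(t)$ by $p^{O(t)}$.

We work on $\mathcal E$. Under the hypotheses of each step below, $\psi_{ij}$ for $i,j\in\mathcal I$ is a polynomial $\psi(v,z_i,z_j)$ with degree at most $\xi$ and $\|\psi\|_1\le p^\xi$. The bound $\beta$ is at least $p^{-\xi}$. Averages of monomials over $\mathcal I\times\mathcal I$ factor into averages over $\mathcal I$. Choosing the accuracy in item 2 after these bounds, we obtain

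$$\mathbb E\,\psi(v,z,z')\sqsubseteq\beta\quad\Longrightarrow\quad\frac1{|\mathcal I|^2}\sum_{i,j\in\mathcal I}\psi_{ij}\sqsubseteq2\beta.\tag{3}$$

The expectation is over independent standard normal $z,z'$, with all coefficients held fixed. Thus (3) remains valid when the coefficients have been computed from the same sample.

Suppose in particular that $\psi_{ij}=\langle y_i-y_j,v\rangle^{2t}$ and $\mathbb E\psi\sqsubseteq\sigma^{2t}$. Let $\bar y$ be the average of the $y_i$ over $\mathcal I$. Apply Lemma 1 with

$$\beta=2\sigma^{2t},\qquad g_j=2^{1/2-t}|\langle y_j-\bar y,v\rangle|^t,\qquad h_l=\langle y_l-\bar y,v\rangle^{2t}.$$

By Jensen's inequality, the average of the $h_l$ is at most $\beta$. A second use of Jensen's inequality and a supremum over $v$ give $\|\sum_j\omega_jy_j-\bar y\|\le16a^{-1/t}\beta^{1/(2t)}$. Item 2 gives $\|\bar y-\mathbb Ey\|\le\sigma$ in each of our applications. Hence every good row satisfies

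$$\Big\|\sum_j\omega_jy_j-\mathbb Ey\Big\|\le Ca^{-1/t}\sigma.\tag{4}$$

A bound of this form for means is due to Kothari *et al.* (2018). We need the more general Lemma 1 in case (b).

### A.4 | Refining a covariance estimate

Let $G_1,\dots,G_N$ be observed positive semidefinite matrices such that

$$G_i=\lambda I+\Sigma^{1/2}Z_i^TAZ_i\Sigma^{1/2},\qquad i\in\mathcal I.\tag{5}$$

Here $\lambda\ge0$, $Z_i$ is a standard normal matrix that is linear in $z_i$, and $A\succeq0$ has trace one. The expectation of (5) is $\Sigma_\lambda=\Sigma+\lambda I$.

**Lemma 3.** *Suppose that $\|A\|_F^2+2t\|A\|^2\le\nu$, and that a known $H$ is within a factor $\Lambda$ of $\Sigma_\lambda$. One application of Lemma 1 gives, for every good row, a matrix $\hat\Sigma$ within a factor $\Lambda^2$ of $\Sigma_\lambda$ such that*

$$\|\Sigma_\lambda^{-1/2}\hat\Sigma\Sigma_\lambda^{-1/2}-I\|_F\le C\Lambda^2a^{-1/t}\sqrt{t\nu}.$$

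*Proof.* We use a moment certificate in the spirit of Kauers *et al.* (2014), keeping track of $A$. Let $X$ be symmetric and $Z_\pm=(Z\pm Z')/\sqrt2$. These two matrices are independent and standard normal, and

$$\langle Z^TAZ-Z'^TAZ',X\rangle=2\,\mathrm{tr}(AZ_+XZ_-^T).$$

Integrate first over $Z_-$, and then use the moment formula for a Gaussian quadratic form. The moment of order $2t$ equals

$$4^t(2t-1)!!\sum_{\pi}2^{t-c(\pi)}\prod_{\gamma}\mathrm{tr}(A^{2|\gamma|})\,\mathrm{tr}(X^{2|\gamma|}).$$

The sum is over permutations $\pi$ of $t$ elements, and $\gamma$ ranges over the $c(\pi)$ cycles of $\pi$. If $O_\pi$ is the orthogonal matrix that permutes tensor factors, then

$$\|X\|_F^{2t}-\prod_\gamma\mathrm{tr}(X^{2|\gamma|})=\tfrac12\|X^{\otimes t}-X^{\otimes t}O_\pi\|_F^2.$$

Also,

$$\sum_\pi2^{t-c(\pi)}\prod_\gamma\mathrm{tr}(A^{2|\gamma|})\le\sum_\pi(2\|A\|^2)^{t-c(\pi)}\|A\|_F^{2c(\pi)}=\prod_{j=0}^{t-1}(\|A\|_F^2+2j\|A\|^2)\le\nu^t.$$

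Since $(2t-1)!!\le t^t$, it follows that

$$(4t\nu)^t\|X\|_F^{2t}-\mathbb E\langle Z^TAZ-Z'^TAZ',X\rangle^{2t}\ \text{ is a sum of squares in } X.\tag{6}$$

Put $y_i=H^{-1/2}G_iH^{-1/2}$, let $v$ range over symmetric matrices, and substitute $X=\Sigma^{1/2}H^{-1/2}vH^{-1/2}\Sigma^{1/2}$. Then $\|X\|_F^2\sqsubseteq\Lambda^2$, so (4) holds with $\sigma=2\Lambda\sqrt{t\nu}$.

Clip the eigenvalues of $\sum_j\omega_jy_j$ to $[1/\Lambda,\Lambda]$. This is the Frobenius projection onto a convex set containing $\mathbb Ey$, so it does not increase the error. Multiplying on both sides by $H^{1/2}$ gives $\hat\Sigma$. Passing from the norm relative to $H$ to the norm relative to $\Sigma_\lambda$ costs another factor $\Lambda$. $\square$

## APPENDIX B | PROOF OF THEOREM 1

### B.1 | Row weights

We construct $S\succeq0$ with trace one from fresh differences. Write

$$\tau=\mathrm{tr}(SU),\qquad A_0=U^{1/2}SU^{1/2}/\tau.$$

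In case (b), take the first columns of $Cr$ differences, and let $S$ be proportional to the inverse of their sample second moment matrix. With probability at least $\alpha^{O(r)}$, all these differences are clean and $A_0$ has condition number at most 2.

In case (a), we can afford only $O(t)$ guessed differences, which may be far fewer than $r$.

**Lemma 4.** *If $t\le r$, a semidefinite program on $n=Ct$ clean differences gives, with probability at least $1/2$, a matrix $S$ with $\|A_0\|_F^2+2t\|A_0\|^2\le108/r$.*

*Proof.* Keep the first $r$ columns of each difference, and call the resulting square matrices $D_1,\dots,D_n$. Define

$$\Phi(X)=\frac1{nr}\sum_lD_lXD_l^T,\qquad\Phi^*(X)=\frac1{nr}\sum_lD_l^TXD_l.$$

Choose any $S\succeq0$ of trace one such that, for all $u,x_1,\dots,x_n\in\mathbb R^r$,

$$\sum_lx_l^T\Phi^*(S)x_l-\frac2{\sqrt{nr}}\sum_lu^TSD_lx_l+2u^TSu\ge0.\tag{7}$$

This is a homogeneous linear matrix inequality in $S$.

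We have $D_l=U^{1/2}Z_lV_0^{1/2}$, where $V_0$ is a principal submatrix of $V$. In the variables $V_0^{1/2}x_l$ and $U^{-1/2}u$, inequality (7) becomes the same inequality for $Z_l$ and $U^{1/2}SU^{1/2}$. We may therefore assume $D_l=Z_l$ and $S=A_0$.

The expectation of $\Phi$ is the orthogonal projection $\Pi(X)=\mathrm{tr}(X)I/r$. We bound the operator norm of $\Phi-\Pi$ by an argument of Pisier (2012), also used by Franks *et al.* (2026). Symmetrization and the rotation in the proof of Lemma 3 give

$$\mathbb E\|\Phi-\Pi\|\le\frac2{nr}\mathbb E\|\Xi\|,\qquad\Xi=\sum_lZ_l\otimes Z_l'.$$

Expand $\mathbb E\,\mathrm{tr}(\Xi\Xi^T)^r=\sum_w(\mathbb E\,\mathrm{tr}\,w)^2$ over words $w=Z_{l_1}Z_{l_2}^T\cdots Z_{l_{2r}}^T$. By Wick's formula, each $\mathbb E\,\mathrm{tr}\,w$ lies between $0$ and $m_0=\mathbb E\,\mathrm{tr}(Z_1Z_1^T)^r\le(Cr)^r$. Their sum is $n^rm_0$, because $\sum_lZ_l$ has the law of $\sqrt nZ_1$. Thus $\mathbb E\|\Xi\|^{2r}\le n^rm_0^2$, and $\mathbb E\|\Phi-\Pi\|\le C/\sqrt n$.

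Markov's inequality and the usual Wishart bound now show that, with probability at least $1/2$,

$$\|\Phi-\Pi\|\le\frac1{8\sqrt t},\qquad\|\Phi(I)-I\|\le\frac14,\qquad\|\Phi^*(I)-I\|\le\frac14.$$

On this event $\Phi\{\Phi^*(I)^{-1}\}\preceq(5/3)I$. Minimizing (7) over the $x_l$ shows that $I/r$ is feasible.

Now let $S$ be any solution, and put $\Psi=\Phi(I)^{-1}$. Taking $x_l=2Z_l^T\Psi u/\sqrt{nr}$ in (7) gives

$$0\preceq S\preceq2\Psi\,\Phi\{\Phi^*(S)\}\,\Psi=\frac2r\Psi+2\Psi\,\Phi\{(\Phi^*-\Pi)S\}\,\Psi.$$

Since $\|\Psi\|\le4/3$ and $\|\Phi\|\le9/8$, the last term has Frobenius norm at most $\|S\|_F/(2\sqrt t)$. Taking Frobenius norms gives $\|S\|_F\le6/\sqrt r$. Taking operator norms then gives

$$\|S\|\le\frac3r+\frac3{\sqrt{tr}}\le\frac6{\sqrt{tr}}.\qquad\square$$

From now on, assume that $S$ has the stated property. For $\lambda\ge0$, set

$$G_i=\lambda I+q^{-1}\sum_{l=1}^qD_{il}^TSD_{il}.$$

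Then (5) holds with $\Sigma=\tau V$ and $A=I_q\otimes A_0/q$. The eigenvalues of $\Sigma$ lie in $[\kappa^{-2},\kappa^2]$.

Let $\zeta=g^TAg$ for a standard normal vector $g$. For a clean block and a fixed $v\ne0$, the ratio $v^TG_iv/v^T\Sigma_\lambda v$ has the law of a fixed convex combination of $1$ and $\zeta$.

### B.2 | Improving a preconditioner

**Lemma 5.** *There are known $\Lambda\ge4$ and $\Lambda_0>1$ with $2\Lambda_0^5\le\Lambda$, where $\Lambda=4$ in case (a) and $\Lambda=\Gamma^{O(1)}$ in case (b), such that:*

*(i) $\Pr\{\zeta\notin(1/\Lambda_0,\Lambda_0)\}\le a/12$.*

*(ii) From any $H$ within a factor $\Lambda$ of $\Sigma_\lambda$, one application of Lemma 1 gives at most $N$ positive definite matrices, one of which is within a factor $\Lambda_0$ of $\Sigma_\lambda$.*

*Proof in case (a).* Take $\Lambda_0=1.1$ and $\nu=108/r$. Applying (6) to a rank-one projection, and using Jensen's inequality, gives $\mathbb E(\zeta-1)^{2t}\le(4t\nu)^t$. The probability in (i) is therefore at most $(Ct/r)^t\le(C/C_0)^t\alpha^4$. The error in Lemma 3 is at most $C\Delta/\sqrt r$. Both claims follow when $C_0$ is large.

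*Proof in case (b).* Here an additive error bound is too weak, so we compare observations through ratios. Polynomial substitutes for anti-concentration go back to list-decodable regression (Karmalkar *et al.*, 2019). We use a polynomial substitute for $1/x$.

*Moments.* Put $s=40r$. The matrix $A$ has $16s$ eigenvalues, each within a factor 2 of $1/(16s)$. The moments of the chi-squared distribution give, for positive integers $u$,

$$\mathbb E\zeta^u\le\Big(2+\frac u{4s}\Big)^u,\qquad\mathbb E\zeta^{-u}\le4^u\quad(\text{the latter for } u\le4s).\tag{8}$$

By convexity, the same bounds hold for any convex combination of $1$ and $\zeta$.

*The polynomial.* For $\Lambda\ge4$, to be fixed below, choose an odd integer $\ell\in[36\Lambda^2,36\Lambda^2+2]$. With $T_n$ denoting the Chebyshev polynomial, set

$$F(x)=-\frac{T_{2\ell+1}(y)}{(2\ell+1)y},\quad y=\frac{\sqrt x}\ell,\qquad\varphi(x)=\frac{1-F(x)}x.$$

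The function $F$ is a polynomial of degree $\ell$ with $F(0)=1$, so $\varphi$ is a polynomial. We have $|F|\le1/2$ on $[1,\ell^2]$, and $-(4x/\ell^2)^\ell\le F\le0$ for $x\ge\ell^2$. Therefore

$$\tfrac12\le x\varphi(x)\le2+(4x/\ell^2)^\ell,\qquad x\ge1.\tag{9}$$

For $v\in\mathbb R^p$, define

$$x_i=1+\Lambda v^TH^{-1/2}G_iH^{-1/2}v,\qquad\psi_{ij}=\{x_j\varphi(x_i)\}^{2s}+\{x_i\varphi(x_j)\}^{2s}.$$

Every block, clean or not, has $x_i\ge1$. Hence (9) gives, for all $i$ and $j$,

$$(x_j/x_i)^{\pm2s}\le4^s\psi_{ij}.\tag{10}$$

*The certificate.* For a clean block, $x_i$ has the law of $x=1+u_1+u_2\zeta$, where

$$u_1=\Lambda\lambda v^TH^{-1}v,\qquad u_2=\Lambda v^TH^{-1/2}\Sigma H^{-1/2}v.$$

Both quadratic forms lie between $0$ and $\Lambda^2\|v\|^2$. Thus $\mathbb E\psi=f(u_1,u_2)$ for a polynomial $f$ of degree at most $d=2s\ell$.

Take any $(u_1,u_2)\in[0,\Lambda^2]^2$, and let $\mu=1+u_1+u_2\le3\Lambda^2$. By (8),

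$$\mathbb E(4x/\ell^2)^{4s\ell}\le\{4\mu(2+\ell)/\ell^2\}^{4s\ell}\le1.$$

By (9), the $L^{4s}$ norm of $x\varphi(x)$ is at most 3. The Cauchy-Schwarz inequality and (8) give $\mathbb E\varphi(x)^{2s}\le(12/\mu)^{2s}$. Also $\mathbb Ex^{2s}\le(5\mu/2)^{2s}$. Hence $0\le f\le2\cdot30^{2s}$ on the square.

Put $w_j=2u_j/\Lambda^2-1$, and expand $f$ in the products $T_n(w_1)T_{n'}(w_2)$. There are at most $(d+1)^2$ coefficients, each of absolute value at most $8\cdot30^{2s}$. As polynomials in $v$, we have $0\sqsubseteq1\pm w_j$. Since $1-T_n(w)^2$ is $1-w^2$ times a square,

$$\pm T_n(w_1)T_{n'}(w_2)\sqsubseteq\tfrac12\{T_n(w_1)^2+T_{n'}(w_2)^2\}\sqsubseteq1.$$

By (3), the hypothesis of Lemma 1 holds with $\beta=16(d+1)^230^{2s}$.

*The estimate.* Fix a unit $v$, and let $\bar x$ be the average of the $x_i$ over $\mathcal I$. By (10), the product of the averages of $(x_i/\bar x)^{2s}$ and $(x_i/\bar x)^{-2s}$ over $\mathcal I$ is at most $4^s\beta$. Each average is at least 1 by Jensen's inequality, so each is at most $4^s\beta$.

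For either sign, put

$$g_j=2^{-s}(x_j/\bar x)^{\pm s/2},\qquad h_l=4^{-s}(x_l/\bar x)^{\pm2s}.$$

Writing $x_j/\bar x=(x_j/x_l)(x_l/\bar x)$ and using (10) shows that $g_j^2\le\psi_{lj}+h_l$. Lemma 1 and Jensen's inequality give, for every good row,

$$\Big(\sum_j\omega_jx_j/\bar x\Big)^{\pm1}\le4(128\beta/a^2)^{1/s}\le Ca^{-2/s}\Lambda^{1/10}.\tag{11}$$

The last step uses $d\le Cs\Lambda^2$ and $s\ge40$.

Each row with $d_i>0$ outputs $H/\Lambda+\sum_j\omega_jG_j$. On $\mathcal E$, the average of $H/\Lambda+G_i$ over $\mathcal I$ is within a factor 2 of $H/\Lambda+\Sigma_\lambda$, which is within a factor 2 of $\Sigma_\lambda$. Since (11) holds for all unit $v$, claim (ii) holds with

$$\Lambda_0=C_2a^{-2/s}\Lambda^{1/10}.$$

For large $C_2$, Markov's inequality and (8) bound the probability in (i) by $2(4/\Lambda_0)^s\le a/12$. Finally, take $\Lambda=4C_2^{10}a^{-20/s}$. Then $2\Lambda_0^5=\Lambda$, and $a^{-1/s}\le3\alpha^{-32/r}$ gives $\Lambda,d=\Gamma^{O(1)}$. $\square$

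### B.3 | Decreasing the ridge parameter

Halving a ridge parameter to obtain successive preconditioners is a device from spectral sparsification (Kapralov *et al.*, 2014). We maintain at most $2/a$ matrices, one of which is within a factor $\Lambda/2$ of $\Sigma_\lambda$. Initially $\lambda=\kappa^2$, and the list consists of $\lambda I$.

Halve $\lambda$. Some member of the list is now within a factor $\Lambda$ of $\Sigma_\lambda$. Run the program of Lemma 5(ii) for every member; it is always feasible, since $W=0$ is allowed. The combined output contains some $H_*$ within a factor $\Lambda_0$ of $\Sigma_\lambda$.

Call $H$ and $H'$ far if they are not within a factor $\Lambda_0^4$. For each far pair, fix one vector $v$ that witnesses this, and set

$$A_{HH'}=\{i:\ v^TG_iv/v^THv\notin(\Lambda_0^{-2},\Lambda_0^2)\}.$$

Every index belongs to $A_{HH'}$ or $A_{H'H}$. Membership in $A_{H_*H'}$ implies $v^TG_iv/v^T\Sigma_\lambda v\notin(1/\Lambda_0,\Lambda_0)$. By Lemma 5(i) and item 3 of $\mathcal E$, this holds for at most a fraction $a/6$ of $\mathcal I$. The indicator of $\mathcal I$ therefore shows that $H_*$ is supported.

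By Lemma 2, pruning leaves at most $2/a$ matrices, one of which is within a factor $\Lambda_0^5\le\Lambda/2$ of $\Sigma_\lambda$. This restores the invariant. After $O(\log\kappa)$ stages we have $\lambda\le\kappa^{-2}$, so the list contains a matrix within a factor $\Lambda$ of $\Sigma$. All stages use the same sample.

### B.4 | Estimating the three parameters

Choose a member of the final list uniformly at random, and choose a row uniformly at random in each remaining use of Lemma 1. All these choices succeed with probability at least $\alpha^{O(1)}$. We analyze a successful run; runs in which some step is undefined are discarded. The symbol $\lesssim$ hides an absolute constant in case (a), and a factor $\Gamma^{O(1)}$ in case (b).

*Column covariance.* Apply Lemma 3 with $\lambda=0$, using $\nu=108/r$ in case (a) and $\nu=3t$ in case (b). We obtain

$$\hat V=\tau V^{1/2}(I+E_1)V^{1/2},\qquad\|E_1\|_F\lesssim\Delta/\sqrt r,$$

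where $I+E_1$ is within a factor $\Lambda^2$ of $I$. The scalar $\theta=p^{-1}\mathrm{tr}\{(I+E_1)^{-1}\}$ satisfies

$$|\theta-1|\le\Lambda^2\|E_1\|_F/\sqrt p\lesssim\Delta/\sqrt{rp}.$$

*Row covariance.* The matrices $D_{i1}\hat V^{-1}D_{i1}^T/p$ have the form (5), with $\lambda=0$, target $(\theta/\tau)U$, and weight matrix $A'=(I+E_1)^{-1}/(p\theta)$. Since $A'$ is within a factor $\Lambda^4$ of $I/p$, we may take $\nu\lesssim1/p$.

For a preconditioner, average $D\hat V^{-1}D^T/p$ over $C$ fresh differences. They are all clean with probability at least $\alpha^{O(1)}$. Given this, the Wishart bound with $Cp\ge Cr$ degrees of freedom puts the average within a factor $2\Lambda^4$ of the target with probability at least $1/2$. Lemma 3 gives

$$\hat U=(\theta/\tau)U^{1/2}(I+E_2)U^{1/2},\qquad\|E_2\|_F\lesssim\Delta/\sqrt p,\qquad\|(I+E_2)^{\pm1}\|\lesssim1.$$

Relative to $V\otimes U$, the estimate $\hat V\otimes\hat U$ is $\Omega=\theta(I+E_1)\otimes(I+E_2)$. We have $\|\Omega^{\pm1}\|\lesssim1$. Each term on the right of

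$$\Omega-I=(\theta-1)(I+E_1)\otimes(I+E_2)+E_1\otimes(I+E_2)+I\otimes E_2$$

has Frobenius norm $\lesssim\Delta$.

*Mean.* Let $y_i=\mathrm{vec}(\hat U^{-1/2}Y_i\hat V^{-1/2})$, where $Y_i$ is the first observation of block $i$. Under $P$, with $\hat U$ and $\hat V$ held fixed, its covariance $\Omega'$ has the eigenvalues of $\Omega^{-1}$. Since

$$\mathbb E\langle y-y',v\rangle^{2t}=(2t-1)!!\,(2v^T\Omega'v)^t,$$

inequality (4) applies with $\sigma\lesssim\sqrt t$. It gives $\hat M$ with $\|\hat U^{-1/2}(\hat M-M)\hat V^{-1/2}\|_F\lesssim\Delta$.

Let $Q=MN_{r,p}(\hat M,\hat U,\hat V)$. Then $2J(P,Q)$ is the sum of $\mathrm{tr}\{(\Omega-I)^2\Omega^{-1}\}$ and the two squared Mahalanobis distances between the means. Hence $J(P,Q)\lesssim\Delta^2$.

One run succeeds with probability at least $\alpha^{O(t)}$ in case (a), and $\alpha^{O(r)}$ in case (b). Repeating it independently $\alpha^{-O(t)}$ or $\alpha^{-O(r)}$ times, respectively, reduces the failure probability to $\alpha/200$. This proves (b), and it proves (a) except for the list size.

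### B.5 | Shortening the list

The following lemma expresses the rigidity of separable covariances.

**Lemma 6.** *There is an absolute $c_0>0$ with the following property. Let $r\ge2$, and let $P,Q$ be matrix normal with $B(P,Q)\le b\le c_0r$. Then their covariances are within a factor $6/5$, and $J(P,Q)\le Cb$. For every distribution $Q'$ with a density,*

$$B(Q,Q')\le2B(P,Q')+Cb,\qquad P(f_{Q'}\ge f_Q)\le\exp\{Cb-B(Q,Q')/2\}.\tag{12}$$

*Proof.* The logarithms of the relative eigenvalues of two Kronecker products have the form $\ell_{ij}=a_i+b_j$. If $\delta$ is the difference of the means and $\bar\Sigma$ is the average covariance, then

$$B(P,Q)=\tfrac18\delta^T\bar\Sigma^{-1}\delta+\tfrac12\sum_{i,j}\log\cosh(\ell_{ij}/2).$$

Relabel so that $|\ell_{11}|$ is largest. For $2\le i\le r$, we have $\ell_{11}=\ell_{1i}+\ell_{i1}-\ell_{ii}$. These $r-1$ triples are disjoint, and each contains an entry of absolute value at least $|\ell_{11}|/3$. Hence

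$$b\ge\tfrac12(r-1)\log\cosh(\ell_{11}/6).$$

This proves the first claim for small $c_0$.

After an affine change of variables, $Q$ is standard normal and $P=\bigotimes_jN(m_j,1+\beta_j)$, with $|\beta_j|\le1/5$. The formula for $B$ gives $\sum_j(m_j^2+\beta_j^2)\le Cb$, which bounds $J$. Gaussian integration gives

$$\int f_P^2/f_Q=\prod_j(1-\beta_j^2)^{-1/2}\exp\{m_j^2/(1-\beta_j)\},\tag{13}$$

which is at most $e^{Cb}$. The two inequalities in (12) follow from Hölder's inequality in the forms

$$\int\sqrt{f_Pf_{Q'}}\le\Big(\int f_P^2/f_Q\Big)^{1/4}\Big(\int\sqrt{f_Qf_{Q'}}\Big)^{1/2},$$

$$P(f_{Q'}\ge f_Q)^2\le\Big(\int f_P^2/f_Q\Big)\,Q(f_{Q'}\ge f_Q),$$

together with $Q(f_{Q'}\ge f_Q)\le e^{-B(Q,Q')}$. $\square$

In case (a), draw $N'$ fresh observations and put $a'=1/\lceil2/\alpha\rceil$. Call $Q,Q'$ far if $B(Q,Q')>C_3\Delta^2$, and set $A_{QQ'}=\{i:f_{Q'}(Y_i)\ge f_Q(Y_i)\}$.

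Let $Q$ be a successful output of Section B.4. By (12) and $\Delta^2\ge\log(1/\alpha)$, a large $C_3$ ensures $P(f_{Q'}\ge f_Q)\le a'/12$ for every $Q'$ far from $Q$. Take $N'=t\alpha^{-O(1)}$, a multiple of $1/a'$. By Hoeffding's inequality and a union bound over the list, the first $a'N'$ clean observations exist and support $Q$, except with probability $\alpha/200$.

By Lemma 2, pruning keeps at most $2/a'\le5/\alpha$ candidates, including some $Q'$ with $B(Q,Q')\le C_3\Delta^2$. Inequality (12), with the roles of $P$ and $Q$ exchanged, gives $B(P,Q')\le C\Delta^2$. For large $C_0$, Lemma 6 then gives $J(P,Q')\le C\Delta^2$. $\square$

## APPENDIX C | PROOFS OF THEOREMS 2 AND 3

### C.1 | Proof of Theorem 2

The passage from a list to a density follows Chen and Kalavasis (2026), including the Hermite approximation and the convex class. We analyze the likelihood by a standard convexity argument (van de Geer, 2000), which allows clusters of very small weight.

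Put $\eta=\varepsilon^2/10$ and $\alpha=\eta/K$. Apply Theorem 1, taking $t=\lceil\log(1/\alpha)\rceil$ in case (a). With probability at least $0.99$, every $P_k$ with $\pi_k\ge\alpha$ has a candidate $Q_k\in\mathcal L$ with $J(P_k,Q_k)\le b$ and covariance within a factor $L$. In case (a), $b=C\log(K/\varepsilon)$, and $L=6/5$ by Lemma 6. In case (b), $b=\Gamma^C$, and $L=2b+2$ by the formula for $J$.

*Approximation.* Choose coordinates in which $Q_k$ is standard normal and $P_k=\bigotimes_jN(m_j,\sigma_j^2)$. The function $h=(f_{P_k}/f_{Q_k})^{1/2}$ has unit norm in $L^2(Q_k)$. Up to a constant factor of at most one, it is the density ratio, relative to $Q_k$, of

$$\bigotimes_jN\Big(\frac{m_j}{1+\sigma_j^2},\,1+\beta_j\Big),\qquad\beta_j=\frac{\sigma_j^2-1}{\sigma_j^2+1}.$$

Here $|\beta_j|\le1-1/L$ and $\sum_j(m_j^2+\beta_j^2)\le2b$.

Let $h_n$ be the Hermite component of $h$ of degree $n$, and let $\vartheta=1+1/(2L)$. The Hermite generating function of $N(m,1+\beta)$ is $\exp(mu+\beta u^2/2)$. Multiplying each $h_n$ by $\vartheta^{n/2}$ therefore multiplies the means by $\sqrt\vartheta$ and the $\beta_j$ by $\vartheta$. Since $|\vartheta\beta_j|\le1-1/(2L)$, identity (13), which is valid whenever all $|\beta_j|<1$, gives

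$$\sum_n\vartheta^n\|h_n\|^2\le e^{CLb}.$$

Truncate $h$ at degree $d=\lceil CL\{Lb+\log(1/\eta)\}\rceil$ and normalize. This gives a polynomial $g_k$ of unit norm with $\|h-g_k\|\le\eta$. By the Cauchy-Schwarz inequality, $f_{Q_k}g_k^2$ is within total variation distance $\eta$ of $P_k$.

Let $\phi_Q$ be the vector of orthonormal Hermite polynomials for $Q$ of degree at most $d$. Define the convex class of densities

$$\mathcal F=\Big\{\sum_{Q\in\mathcal L}f_Q\,\phi_Q^TS_Q\phi_Q:\ S_Q\succeq0,\ \sum_Q\mathrm{tr}\,S_Q=1\Big\}.$$

The clusters of weight below $\alpha$ have total weight at most $\eta$. Thus some $f_*\in\mathcal F$ is within total variation distance $2\eta$ of the mixture. The class lies in a linear space of dimension at most $n_0=|\mathcal L|(rp+1)^{2d}$.

*Estimation.* Let $\hat f$ maximize the log-likelihood over $\mathcal F$ on $Cn_0/\eta^2$ fresh observations. This is a convex program. Its first-order condition implies that the sample average of $f_*/\hat f$ is at most 1.

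Put $u_f=2f_*/(f_*+f)\in[0,2]$. Since $u_f\le(1+f_*/f)/2$, the sample average of $u_{\hat f}$ is also at most 1. The sets $\{u_f>y\}=\{(2-y)f_*-yf>0\}$ form a class of VC dimension at most $n_0$. With probability at least $0.99$, the sample averages of all $u_f$ are therefore within $\eta$ of their expectations. Replacing the mixture by $f_*$ changes an expectation by at most $4\eta$, so $\int u_{\hat f}f_*\le1+5\eta$. The Cauchy-Schwarz inequality gives

$$TV(\hat f,f_*)^2\le\frac12\int\frac{(\hat f-f_*)^2}{\hat f+f_*}=\int u_{\hat f}f_*-1\le5\eta.$$

The total error is at most $\sqrt{5\eta}+2\eta\le\varepsilon$. Finally, $d=O\{\log(K/\varepsilon)\}$ in case (a) and $d=\Gamma^{O(1)}$ in case (b), which gives the stated costs. $\square$

### C.2 | Proof of Theorem 3

Let $\Delta^2=t\alpha^{-4/t}$. Below, $b_1,b_2,b_3$ are successively larger constant multiples of $\Delta^2$. We take $C_1$ large enough for Lemma 6 to apply at these distances.

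Since $K\le1/\alpha$, Theorem 1(a) gives, with probability at least $0.99$, a list of at most $5/\alpha$ candidates that contains, for each $k$, some $\tilde Q_k$ with $B(P_k,\tilde Q_k)\le C\Delta^2$.

Say that a candidate *wins* at $Y$ if it has the largest density there, with ties broken in a fixed order. By (12), a candidate $Q$ with $B(Q,\tilde Q_k)>b_1$ wins with $P_k$-probability at most $\alpha^2/40$. This has two consequences. A candidate at distance more than $b_1$ from every $\tilde Q_k$ wins with overall probability at most $\alpha^2/40$. Also, for each $k$, some candidate wins with $P_k$-probability at least $\alpha/5$. That candidate is within distance $b_1$ of $\tilde Q_k$, and it wins with overall probability at least $\alpha^2/5$.

Estimate the winning probabilities from $\alpha^{-O(1)}$ fresh observations, and retain the candidates with frequency above $\alpha^2/10$. By Hoeffding's inequality and (12), with probability at least $0.99$, every retained candidate is within distance $b_2$ of some $P_k$, and every $P_k$ has such a candidate.

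By (12), two candidates attached to the same cluster are within distance $b_3$. For candidates attached to different clusters, two applications of (12) give

$$B(Q,Q')\ge B_0/4-C\Delta^2>b_3.$$

A maximal subfamily with pairwise distances above $b_3$ therefore has exactly one member $Q_k$ per cluster. Lemma 6 gives $J(P_k,Q_k)\le C\Delta^2$. It also bounds the misclassification probability under $P_k$ by

$$\sum_{l\ne k}P_k(f_{Q_l}\ge f_{Q_k})\le K\exp(C\Delta^2-B_0/8)\le e^{-B_0/10},$$

where we used $\log K\le\Delta^2\le B_0/C_1$. $\square$

## APPENDIX D | PROOF OF THEOREM 4

We use an $r$-row version of the construction of Diakonikolas *et al.* (2017), and the correlation argument of Feldman *et al.* (2017).

*Matching moments.* Tchakaloff's theorem, in the form proved by Bayer and Teichmann (2006), states that a probability measure on $\mathbb R^r$ with finite moments through degree $m$ shares those moments with a probability measure on at most $\binom{r+m}m$ points. Applied to $N(0,I_r)$, it gives distinct points $a_k$ and weights $\pi_k$.

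For the last assertion of the theorem, we choose the points and weights differently. Let $n_0=\binom{r+m}m\le(2er/m)^m$. The assumption on $K$ gives $K\ge2^{14}9^mn_0^4$. Let $\phi$ collect the orthonormal Hermite polynomials of degrees $1,\dots,m$. Gaussian hypercontractivity gives $\mathbb E\|\phi\|^4\le9^mn_0^2$.

Draw $a_1,\dots,a_K$ independently from $N(0,I_r)$, and let $\bar\phi$ and $\bar G$ be the averages of $\phi(a_k)$ and $\phi(a_k)\phi(a_k)^T$. By Markov's inequality, with positive probability,

$$\|\bar\phi\|^2\le\frac{4n_0}K,\qquad\|\bar G-I\|_F^2\le\frac{4\cdot9^mn_0^2}K,\qquad\max_k\|\phi(a_k)\|^4\le4K9^mn_0^2.$$

On this event $\|\bar G^{-1}\|\le2$ and $|\phi(a_k)^T\bar G^{-1}\bar\phi|\le1/2$. Take $\pi_k$ proportional to $1-\phi(a_k)^T\bar G^{-1}\bar\phi$. Then $\pi_k\ge1/(3K)$ and $\sum_k\pi_k\phi(a_k)=0$, as required.

*The mixtures.* For a unit vector $v\in\mathbb R^p$ and $\delta\in(0,1/3]$, let $f_v$ be the density of

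$$\sum_k\pi_kMN_{r,p}\big(\sqrt{1-\delta}\,a_kv^T,\ I_r,\ I_p-(1-\delta)vv^T\big).$$

Take $\kappa=1/\delta$. The distance between clusters $k$ and $l$ is $(1-\delta)\|a_k-a_l\|^2/(8\delta)$, which exceeds $B_0$ for small $\delta$.

Independent uniform unit vectors satisfy $\Pr(|v^Tv'|>p^{-1/4})\le2e^{-\sqrt p/2}$. For large $p$, there is therefore a set $\mathcal V$ of $\lfloor e^{\sqrt p/5}\rfloor$ unit vectors with $|v^Tv'|\le p^{-1/4}$ for all distinct members.

Consider the event that $Yv$ is within distance $\delta^{1/4}$ of some $\sqrt{1-\delta}\,a_k$. As $\delta\to0$, its probability under $f_v$ tends to 1. Under $f_{v'}$ it tends to 0 uniformly in $p$, because within each cluster $Yv$ has covariance at least $I_r/2$. We can thus fix $\delta$, independently of $p$, so that

$$\int\sqrt{f_vf_{v'}}\le\rho^2/2\qquad\text{for distinct } v,v'\in\mathcal V.$$

Suppose that one density $\hat f$ satisfies $\int(\hat ff_v)^{1/2}\ge\rho$ for $n$ members of $\mathcal V$. The Cauchy-Schwarz inequality gives $n^2\rho^2\le n+n^2\rho^2/2$, so $n\le2/\rho^2$.

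*Queries.* Let $P_0=MN_{r,p}(0,I_r,I_p)$. The density ratio of $f_v$ to $P_0$ is $L(Yv)$, for a function $L$ on $\mathbb R^r$ that does not depend on $p$ or $v$. Its variance $\chi^2$ under $N(0,I_r)$ is finite. Its Hermite components of degrees $1,\dots,m$ vanish, by moment matching. Mehler's formula gives, for distinct $v,v'\in\mathcal V$,

$$\big|\mathbb E_0\{L(Yv)-1\}\{L(Yv')-1\}\big|\le p^{-(m+1)/4}\chi^2.$$

Suppose that the expectation of a query under $f_v$ exceeds its expectation under $P_0$ by more than $p^{-m/8}$ for $n$ members of $\mathcal V$. The Cauchy-Schwarz inequality gives

$$n^2p^{-m/4}\le n\chi^2+n^2p^{-(m+1)/4}\chi^2.$$

Hence $n\le2\chi^2p^{m/4}$ for large $p$. The same bound holds for deviations of the opposite sign.

Let the oracle return the expectation under $P_0$ whenever that answer is valid. Fix the algorithm's random seed, and consider its run when all answers are expectations under $P_0$. These answers are valid for all but $4\chi^2p^{m/4}e^{\sqrt p/10}$ members of $\mathcal V$. The resulting list succeeds for at most $2\rho^{-2}e^{\sqrt p/10}$ members. Both numbers are $o(|\mathcal V|)$. Averaging over the seed shows that, for large $p$, the algorithm fails on some $f_v$ with probability at least $1/2$. $\square$
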